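\documentclass[preprint,nofootinbib,amsmath,amssymb,aps]{revtex4-1}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dmu}{\mathrm{d}\mu}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RG}{\mathrm{RG}}

\begin{document}

\title{A Short Proof of the Wilsonian Ridge Flow for Gaussian Process Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Modes of a Gaussian process that the data cannot resolve still influence the
modes that it can. Using replicas and perturbation theory, Howard, Jefferson,
Maiti and Ringel found that integrating out such modes renormalizes the ridge
parameter, by a constant for Gaussian features and by a function of the input
otherwise. We give a short rigorous proof. For Gaussian features, and more
generally for conditionally independent symmetric ones, the Sherman--Morrison
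formula shows that two averaged resolvents are monotone along the flow. They
enclose the exact theory, with a relative error given by the learnability of the
removed modes, uniformly as the bare ridge tends to zero. For arbitrarily
dependent features, one second moment gives the input-dependent flow to all
orders in the non-Gaussianity. No replica limit, Edgeworth expansion,
concentration inequality or fixed-point equation is needed.
\end{abstract}

\maketitle

\section{\label{sec:intro} Introduction}

Very wide neural networks make predictions by Gaussian process (GP) regression
\cite{Neal,NTK}. A finite dataset constrains only the leading eigenmodes of the
kernel, so one would like a description in terms of those modes alone. The
renormalization group (RG) supplies one: remove the other modes in turn, and
record how the remaining theory changes.

Howard, Jefferson, Maiti and Ringel \cite{HJMR} carried out this program. Their
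main result, stated as a pair of flow equations, is that removing unlearnable
modes of total prior variance $c$ leaves another GP regression problem. For
Gaussian features, and for independent non-Gaussian ones, the ridge $\sigma^2$
becomes
\begin{equation}
  \sigma_c^2=\sigma^2+c~.
  \label{eq:flow1}
\end{equation}
For weakly dependent features, the squared error at the input $x$ receives the
weight $W_c(x)/\sigma_c^2$, where to first order in the non-Gaussianity
\begin{equation}
  W_c(x)=1-\frac{2}{\sigma_c^2}\int_0^c\!\mathrm{d}c'\,B_{c'}(x)~.
  \label{eq:flow2}
\end{equation}
Here $1+2B_{c'}$ is the second moment of the feature removed at scale $c'$,
conditioned on the features that remain. Both equations are derived in the limit
where the variance $\delta c$ removed per step tends to zero, and the flow is
stopped at the first learnable mode. The derivation passes through a replicated
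action, an integral over feature space, an Edgeworth expansion, and a separate
analysis of the terms that the weight generates at later steps.

A condensed replica argument for the Gaussian case appears in
\cite[sec.~2.4.4]{Review}, and \cite{Coppola} supplements the decimation with a
rescaling step. Earlier, Cohen, Malka and Ringel \cite{Cohen} traded the
high-order part of a kernel on the sphere for observation noise, and
\cite{Canatar} obtained a self-consistent ridge by replicas. These arguments are
not rigorous. Rigorous versions of a scalar effective ridge rest on
concentration of the Gram matrix of the small modes \cite{ElKaroui,Tsigler,MMM},
or on fluctuation estimates for resolvents together with a fixed-point equation
\cite{Jacot,Cheng,Saeed}. Those works also address the test error, which is not
our subject.

Here we prove \eqref{eq:flow1} and \eqref{eq:flow2} directly, with explicit
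errors. For a fixed dataset the removed modes are just correlated noise, so the
task is to replace one covariance matrix by a diagonal one
(sec.~\ref{sec:background}). In sec.~\ref{sec:Gaussian} we do this one mode at a
time. A single-mode inequality reproduces itself under iteration, so no errors
have to be summed and no fluctuations have to be estimated. It holds as long as
the removed modes are unlearnable, and it survives the ridgeless limit
(sec.~\ref{sec:power}). In sec.~\ref{sec:beyond} we allow arbitrary dependence
and obtain \eqref{eq:flow2} in the limit $\delta c\to0$. The proofs are
Lemma~\ref{lem:step} and Theorems~\ref{thm:indep} and \ref{thm:general}. They use
nothing from the works above; the two appendices are supplements.

The tools have precedents. Shifting a resolvent to compensate for a rank-one
update is the barrier method of \cite{BSS,SV}, and a running regularization is
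used in \cite{Cheng}. The Sherman--Morrison formula is applied to single kernel
modes in \cite{Simon}, and is combined with operator convexity to avoid
concentration in \cite{Mourtada}. Discarding the off-diagonal part of the Gram
matrix, as in sec.~\ref{sec:beyond}, is the idea of \cite{ElKaroui,Cohen,MMM}.
What we add is the pair of monotone quantities in sec.~\ref{sec:Gaussian}, and
the observation that \eqref{eq:flow2} comes from the martingale decomposition of
the diagonal of the kernel.

\section{\label{sec:background} Effective Action of the Lesser Modes}

Let $\mu$ be the data measure, and let the features $\phi_k$ be orthonormal in
$L^2(\mu)$. We regard them as random variables under $\mu$. The prior is
$f=\sum_kf_k\phi_k$ with independent $f_k\sim\mathcal N(0,\lambda_k)$, where
$\lambda_1\ge\lambda_2\ge\dots\ge0$ is summable. The dataset
$X=(x_1,\dots,x_n)$ consists of independent draws from $\mu$, and $n$ is Poisson
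with mean $\eta$, as in \cite{HJMR}. The target is $y\in L^2(\mu)$ and the bare
ridge is $\sigma^2>0$. We write $g(X)$ for the vector with entries $g(x_i)$,
$|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm,
$\|\cdot\|_2$ for the norm of $L^2(\mu)$, and $P\preceq Q$ when $Q-P$ is positive
semidefinite.

Fix a cutoff $\kappa$ with $\lambda_\kappa>0$. Modes with $k\le\kappa$ are
\emph{lesser} and the others are \emph{greater}. Put
\begin{equation}
  c=\sum_{q>\kappa}\lambda_q~,\quad
  K_>(x,x')=\sum_{q>\kappa}\lambda_q\phi_q(x)\phi_q(x')~,\quad
  K_q=\sum_{k\le q}\lambda_k\phi_k(X)\phi_k(X)^\top~.
\end{equation}
Let $\Lambda=\diag(\lambda_1,\dots,\lambda_\kappa)$ and
$\Phi_{ik}=\phi_k(x_i)$ for $k\le\kappa$, so that
$K_\kappa=\Phi\Lambda\Phi^\top$. Vectors of lesser coefficients are measured in
the norm $|u|_\Lambda=|\Lambda^{-1/2}u|$.

Under the prior, the greater modes contribute to the labels a centered Gaussian
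vector that is independent of the lesser modes $f_<$. Together with the
observation noise it has covariance
\begin{equation}
  H=\sigma^2I+K_>(X,X)~.
\end{equation}
Integrating out the greater modes therefore gives, up to a constant, the exact
effective action
\begin{equation}
  S_{\rm eff}[f_<]=\tfrac12|f_<|_\Lambda^2+\tfrac12r^\top H^{-1}r~,
  \qquad r=\Phi f_<-y(X)~.
  \label{eq:action}
\end{equation}
The posterior of $f_<$ is Gaussian, with the usual mean and covariance
\cite{RW}:
\begin{align}
  \hat f[H]&=\Lambda\Phi^\top(K_\kappa+H)^{-1}y(X)~,\label{eq:mean}\\
  \Sigma[H]&=(\Lambda^{-1}+\Phi^\top H^{-1}\Phi)^{-1}
            =\Lambda-\Lambda\Phi^\top(K_\kappa+H)^{-1}\Phi\Lambda~.
  \label{eq:cov}
\end{align}
We denote their dataset averages by $\bar f$ and $\bar\Sigma$.

Next we define the renormalized theory. Set
\begin{equation}
  v_q=\E\big[\phi_q^2\,\big|\,\phi_1,\dots,\phi_{q-1}\big]~,\qquad
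  s_q(x)=\sigma^2+\sum_{k>q}\lambda_kv_k(x)~.
  \label{eq:running}
\end{equation}
Since $\int v_k\,\dmu=1$, the sum is finite almost everywhere. The function $s_q$
is the \emph{running ridge}, and it obeys $s_{q-1}=s_q+\lambda_qv_q$. Let
$D_q=\diag(s_q(x_i))$, and abbreviate $s=s_\kappa$, $D=D_\kappa$. The
\emph{RG theory} is \eqref{eq:action} with $D$ in place of $H$, that is, GP
regression on the lesser modes with ridge $s(x)$. We write $\bar f_\RG$ and
$\bar\Sigma_\RG$ for the dataset averages of $\hat f[D]$ and $\Sigma[D]$.

If each greater feature is independent of the features before it, then $v_q=1$
and $s=\sigma^2+c$, which is \eqref{eq:flow1}. In general $1/s$ is the weight
whose linearization is \eqref{eq:flow2}; see sec.~\ref{sec:weight}. So the claim
to be proved is that the RG theory reproduces the exact one.

We will use the following identity, valid for positive definite $P$ and $Q$:
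\begin{equation}
  P^{-1}=Q^{-1}-Q^{-1}(P-Q)Q^{-1}+Q^{-1}(P-Q)P^{-1}(P-Q)Q^{-1}~.
  \label{eq:resolvent}
\end{equation}
Its last term is positive semidefinite.

\section{\label{sec:Gaussian} Renormalizing Gaussian and independent features}

We begin with a single RG step. It says that, inside an averaged inverse, a
random rank-one term acts like its mean, reduced by at most a known factor.

\begin{lemma}\label{lem:step}
Let $A\succ0$ and $0\preceq V\preceq tA$ be $n\times n$ matrices. Let
$z=V^{1/2}\xi$, where $\xi$ has independent entries with mean $0$, variance $1$
and fourth moments at most $m$. With $N=n-1+m$,
\begin{equation}
  (A+V)^{-1}\;\preceq\;\E\,(A+zz^\top)^{-1}\;\preceq\;
  \Big(A+\frac{V}{1+Nt}\Big)^{-1}~.
  \label{eq:step}
\end{equation}
\end{lemma}

\begin{proof}
For the left inequality, average \eqref{eq:resolvent} with $P=A+zz^\top$ and
$Q=A+V$.

For the right one, put $a=1/(1+Nt)$ and $T=1+z^\top A^{-1}z\le1+t|\xi|^2$.
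Independence gives
$\E\,|\xi|^2\xi\xi^\top=\diag(n-1+\E\xi_i^4)\preceq NI$. Since
$1/T\ge2a-a^2T$,
\begin{equation}
  \E\,\frac{\xi\xi^\top}{T}\succeq\big(2a-a^2(1+Nt)\big)I=aI~.
\end{equation}
The Sherman--Morrison formula, followed by \eqref{eq:resolvent} with $P=A+aV$
and $Q=A$, now yields
\begin{equation*}
  \E\,(A+zz^\top)^{-1}=A^{-1}-A^{-1}\,\E\Big[\frac{zz^\top}{T}\Big]A^{-1}
  \preceq A^{-1}-aA^{-1}VA^{-1}\preceq(A+aV)^{-1}~.\qedhere
\end{equation*}
\end{proof}

Iterating this step gives the flow. The Gaussian model of \cite{HJMR}, with
jointly Gaussian features and centered greater ones, is the case $v_q=1$, $m=3$
of the next theorem.

\begin{theorem}\label{thm:indep}
Suppose that, conditionally on the lesser features, the greater features are
independent and symmetric, with fourth moments at most $mv_q^2$, where $m\ge1$.
Let $y=\sum_ky_k\phi_k$ and $y_<=(y_1,\dots,y_\kappa)$. Suppose that
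$\lambda_qv_q\le\rho\,s_q$ almost everywhere for all $q>\kappa$, and put
$\epsilon=(\eta-1+m)\rho$. Then
\begin{equation}
  (1-\epsilon)\,\bar\Sigma_\RG\preceq\bar\Sigma\preceq\bar\Sigma_\RG~,
  \qquad
  |\bar f-\bar f_\RG|_\Lambda\le\epsilon\,|y_<|_\Lambda~.
  \label{eq:main}
\end{equation}
Neither $\bar f$ nor $\bar f_\RG$ depends on the greater components of the
target.
\end{theorem}

\begin{proof}
Condition on $n$ and $\Phi$. This fixes the matrices $D_q$ and
$V_q=D_{q-1}-D_q\preceq\rho D_q$ for $q>\kappa$. The vectors
$z_q=\sqrt{\lambda_q}\,\phi_q(X)$ are then independent, and each has the form
required by Lemma~\ref{lem:step} with $V=V_q$. For $0<\theta\le1$ define
\begin{equation}
  R_q(\theta)=\E\,(K_q+\theta D_q)^{-1}~.
\end{equation}
Average over $z_q$ first, using the lemma with $A=K_{q-1}+\theta D_q$ and
$t=\rho/\theta$. For $\theta=1$, the left inequality gives
$R_q(1)\succeq R_{q-1}(1)$. Now take $\theta=1-N\rho$, and assume for the moment
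that it is positive. Then $1/(1+Nt)=\theta$, so the right inequality gives
$R_q(\theta)\preceq R_{q-1}(\theta)$.

Both sequences are thus monotone. As $q\to\infty$ we have $D_q\to\sigma^2I$, and
the inverses are bounded by $1/(\theta\sigma^2)$. Since
$K_\infty+\sigma^2I=K_\kappa+H$ and $R_\infty(1)\preceq R_\infty(\theta)$,
dominated convergence gives
\begin{equation}
  (K_\kappa+D)^{-1}\;\preceq\;\E\,(K_\kappa+H)^{-1}\;\preceq\;
  (K_\kappa+\theta D)^{-1}~.
  \label{eq:sandwich}
\end{equation}
By the second form of \eqref{eq:cov}, this implies
$\Sigma[\theta D]\preceq\E\,\Sigma[H]\preceq\Sigma[D]$. By the first form,
$\Sigma[\theta D]\succeq\theta\,\Sigma[D]$. Hence
\begin{equation}
  (1-N\rho)\,\Sigma[D]\preceq\E\,\Sigma[H]\preceq\Sigma[D]~,
  \label{eq:fixedn}
\end{equation}
and the left inequality is trivial when $N\rho\ge1$.

It remains to average over $\Phi$ and $n$. The matrix
$F(n)=\E[\Sigma[D]\,|\,n]$ decreases with $n$, because each point adds a positive
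semidefinite term to $\Sigma[D]^{-1}$. For Poisson $n$ we therefore have
$\E\,nF(n)=\eta\,\E F(n+1)\preceq\eta\,\E F(n)$. This turns \eqref{eq:fixedn}
into the first claim of \eqref{eq:main}.

Finally, reversing the signs of all greater features preserves their conditional
law. It fixes $H$ and $D$ and reverses the greater part of $y(X)$, which
consequently drops out of the average of \eqref{eq:mean}. By \eqref{eq:cov}, what
is left is
\begin{equation}
  \bar f=y_<-\bar\Sigma\Lambda^{-1}y_<~,\qquad
  \bar f_\RG=y_<-\bar\Sigma_\RG\Lambda^{-1}y_<~.
  \label{eq:meanfromcov}
\end{equation}
The second claim follows from
$0\preceq\bar\Sigma_\RG-\bar\Sigma\preceq\epsilon\Lambda$.
\end{proof}

For Gaussian features the RG theory has the constant ridge
$\sigma_c^2=\sigma^2+c$, and we may take
\begin{equation}
  \epsilon=(\eta+2)\,\sup_{q>\kappa}
  \frac{\lambda_q}{\sigma^2+\sum_{k>q}\lambda_k}~.
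  \label{eq:eps}
\end{equation}
The ratio is the shell variance divided by the running ridge, and $\eta$ times
this ratio measures the learnability of mode $q$ at the moment it is removed. So
$\epsilon\ll1$ expresses exactly the two conditions under which \cite{HJMR} runs
the flow: each shell is thin, and each removed mode is unlearnable. Independent
symmetric non-Gaussian features obey the same flow, with $\eta-1+m$ in place of
$\eta+2$. Symmetry was used only to remove the greater part of the target; when
that part vanishes, zero conditional means suffice.

If all the features are independent and symmetric, the comparison holds mode by
mode. Flipping the sign of one lesser feature shows that $\bar\Sigma$ and
$\bar\Sigma_\RG$ are diagonal. By \eqref{eq:meanfromcov},
$\bar f_k=(1-L_k)y_k$ with $L_k=\bar\Sigma_{kk}/\lambda_k$, and the unlearned
fractions satisfy $(1-\epsilon)L_k^\RG\le L_k\le L_k^\RG$.

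\section{\label{sec:power} Power-Law Spectra}

The application to scaling laws in \cite{HJMR} uses the flow at vanishing bare
ridge. Theorem~\ref{thm:indep} covers this regime, because \eqref{eq:eps}
involves the running ridge. Take Gaussian features and
$\lambda_k=k^{-1-\alpha}$ with $\alpha>0$. Then
$\sum_{k>q}\lambda_k\ge(2q)^{-\alpha}/\alpha$, so
\begin{equation}
  \epsilon\le\alpha2^\alpha\,\frac{\eta+2}{\kappa}
  \qquad\text{for every }\sigma^2>0~.
\end{equation}
At any prescribed accuracy the flow can thus be run down to a cutoff
proportional to $\eta$, where $c$ is of order $\eta^{-\alpha}$. The bound is
uniform as $\sigma^2\to0$.

\section{\label{sec:beyond} Renormalization with dependent features}

We now drop independence and symmetry altogether. The non-Gaussianity need not be
weak, and a greater feature may even be a function of the lesser ones. Let
$\delta c=\lambda_{\kappa+1}$, the largest variance removed in one step.

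\begin{theorem}\label{thm:general}
Suppose that $\int\phi_q^4\,\dmu\le m$ for all $q>\kappa$, and let
$\Delta=\|H-D\|/\sigma^2$. Then
\begin{equation}
  \E\,\Delta^2\le(\eta^2+m\eta)\,\frac{c\,\delta c}{\sigma^4}~.
  \label{eq:Delta}
\end{equation}
For every dataset, $(1+\Delta)^{-1}D\preceq H\preceq(1+\Delta)D$, and
\begin{equation}
  -\Delta\Lambda\preceq\Sigma[H]-\Sigma[D]\preceq\Delta\Lambda~,\qquad
  \big|\hat f[H]-\hat f[D]\big|_\Lambda\le\frac{\Delta}{\sigma}\,|y(X)|~.
  \label{eq:pathwise}
\end{equation}
\end{theorem}

\begin{proof}
The off-diagonal entries of $H-D$ are $K_>(x_i,x_j)$, and
$\iint K_>^2\,\dmu\,\dmu=\sum_{q>\kappa}\lambda_q^2\le c\,\delta c$. The diagonal
entries are values of $\sum_{q>\kappa}\lambda_q(\phi_q^2-v_q)$. By
\eqref{eq:running}, the functions $\phi_q^2-v_q$ are martingale differences.
They are therefore orthogonal, and each has squared norm at most $m$, so
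\begin{equation}
  \Big\|\sum_{q>\kappa}\lambda_q(\phi_q^2-v_q)\Big\|_2^2\le m\,c\,\delta c~.
  \label{eq:martingale}
\end{equation}
On average there are $\eta^2$ off-diagonal entries and $\eta$ diagonal ones.
Bounding the operator norm by the Frobenius norm gives \eqref{eq:Delta}.

Since $H\succeq\sigma^2I$ and $D\succeq\sigma^2I$, each of them is at most
$1+\Delta$ times the other. By \eqref{eq:cov} the same is true of $\Sigma[H]$ and
$\Sigma[D]$, and both are at most $\Lambda$. This proves the first part of
\eqref{eq:pathwise}. For the second, put $G=(K_\kappa+H)^{-1}$ and write
\begin{equation}
  \hat f[H]-\hat f[D]=\Lambda\Phi^\top G\,(D-H)\,(K_\kappa+D)^{-1}y(X)~.
\end{equation}
Here $\|\Lambda^{1/2}\Phi^\top G\|^2=\|GK_\kappa G\|\le\|G\|\le\sigma^{-2}$, and
the next two factors have norms at most $\sigma^2\Delta$ and $\sigma^{-2}$.
\end{proof}

Now let $\delta c\to0$ with $\eta$, $\sigma^2$, $c$, $m$, $\Lambda$ and $\|y\|_2$
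fixed. This is the limit of infinitesimal shells in which \cite{HJMR} derives the
flow. By \eqref{eq:Delta}, $\Delta\to0$ in mean square, so the data term of the
effective action agrees with that of the RG theory up to a factor tending to one.
By \eqref{eq:pathwise} and Cauchy--Schwarz, $\bar f-\bar f_\RG$ and
$\bar\Sigma-\bar\Sigma_\RG$ are both $O(\sqrt{\delta c})$.
Appendix~\ref{app:replica} translates this into replica language.
Appendix~\ref{app:threshold} gives a bound on the action that remains useful when
$\eta$ grows like $1/\delta c$.

\subsection{\label{sec:weight} The flow of the spatial weight}

To recover \eqref{eq:flow2}, write $v_q=1+2B_q$ and define $W_c$ by
$W_c/\sigma_c^2=1/s$. Then \eqref{eq:running} reads $s=\sigma_c^2(1+b)$, and
\begin{equation}
  W_c=\frac1{1+b}=1-b+\frac{b^2}{1+b}~,\qquad
  b(x)=\frac{2}{\sigma_c^2}\sum_{q>\kappa}\lambda_qB_q(x)~.
  \label{eq:W}
\end{equation}
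In \cite{HJMR}, the conditional density of the feature being removed is expanded
as a standard normal density times $1+A\varphi+B(\varphi^2-1)$. Its second moment
is $1+2B$, so that coefficient $B$ is our $B_q$ to first order. The sum in
\eqref{eq:W} is $\int_0^cB_{c'}\,\mathrm{d}c'$, with $\mathrm{d}c'=\lambda_q$ at
step $q$. Thus $1-b$ is precisely \eqref{eq:flow2}. The remainder is quadratic in
the $B_q$, which is the order neglected there. The normalization
$\int(1-b)\,\dmu=1$ follows from $\int v_q\,\dmu=1$.

Ref.~\cite{HJMR} also finds, for targets with no greater part, that at this order
the weight may be taken to depend on the lesser features alone. To see this, let
$s'=\E[s\,|\,\phi_1,\dots,\phi_\kappa]$ and $D'=\diag(s'(x_i))$. Average
\eqref{eq:resolvent} with $P=K_\kappa+D$ and $Q=K_\kappa+D'$, conditionally on
$n$ and $\Phi$. The linear term vanishes, leaving
\begin{equation}
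  0\preceq\E\,(K_\kappa+D)^{-1}-(K_\kappa+D')^{-1}\preceq
  \frac{\sigma_c^4}{\sigma^6}\,
  \max_i\operatorname{Var}(b\,|\,\phi_1,\dots,\phi_\kappa)(x_i)\;I~.
\end{equation}
For such targets, \eqref{eq:mean} and \eqref{eq:cov} depend on the greater
features only through this resolvent, and affinely. Replacing $s$ by $s'$
therefore changes their averages only at second order in $b$.

\subsection{\label{sec:toy} A solvable example with one greater mode}

The example in \cite{HJMR} has $x\sim\mathcal N(0,1)$, the kernel
$\lambda_1xx'+\lambda_2h(x)h(x')$ with $h(x)=x^2-1$, and the odd target
$y=x^5-10x^3+15x$. Removing the second mode, which is a function of the first,
gives $s=\sigma^2+\lambda_2h^2$ by \eqref{eq:running}. The effect is now of first
order in a single eigenvalue, and Lemma~\ref{lem:step} resolves it.

Multiply the $i$th observation by $\operatorname{sgn}x_i$, which does not change
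the posterior, and condition on $n$ and on the numbers $u_i=|x_i|$. The lesser
feature and the labels become the fixed vectors $u$ and $y(u)$. The greater mode
contributes $zz^\top$ with $z_i=\sqrt{\lambda_2}\,h(u_i)\operatorname{sgn}x_i$,
and these signs are independent and uniform. The lemma applies with
\begin{equation}
  A=\lambda_1uu^\top+\sigma^2I~,\quad V=\lambda_2\diag\big(h(u_i)^2\big)~,\quad
  m=1~,\quad t=\|V\|/\sigma^2~.
\end{equation}
The two ends of \eqref{eq:step} differ in norm by at most $n\|V\|^2/\sigma^6$.
All Gaussian and Poisson moments are finite, so
$\bar f=\bar f_\RG+O(\lambda_2^2)$ with the other parameters fixed. To first
order in $\lambda_2$, the weight is
$1/s=\sigma^{-2}(1-\lambda_2h^2/\sigma^2)$, as found in \cite{HJMR}.

\section{\label{sec:discussion} Discussion}

Both flow equations of \cite{HJMR} follow from one rule: removing mode $q$ adds
$\lambda_q\,\E[\phi_q^2\,|\,\phi_1,\dots,\phi_{q-1}]$ to the ridge. The flow is
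additive in the ridge, whereas it is nonlinear in the weight. This is why we
never had to track terms generated by the weight at later steps. For
conditionally independent symmetric features, the rule is accurate until the
removed modes become learnable. For arbitrary features with bounded fourth
moments, it is exact in the limit of infinitesimal shells.

We have not addressed the Equivalent Kernel approximation that \cite{HJMR}
afterwards applies to the renormalized theory, nor the heuristic scaling exponent
obtained from it. Also, when $\eta$ is of order $1/\delta c$ and the features are
arbitrary, appendix~\ref{app:threshold} controls the action at each fixed
configuration but not the predictor. It would be interesting to find an equally
short predictor bound in that regime, uniform in the number of lesser modes.

\appendix

\section{\label{app:replica} Recovering the replicated action}

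Fix an integer $M\ge1$ and lesser configurations $f^{(1)},\dots,f^{(M)}$, viewed
as functions, and put $r_j=f^{(j)}-y$. Averaging the likelihood
$\exp(-|r(X)+f_>(X)|^2/2\sigma^2)$ over the prior of the greater modes gives
\begin{equation}
  \ell_H(r)=\det(H/\sigma^2)^{-1/2}\,e^{-\frac12r(X)^\top H^{-1}r(X)}\le1~.
\end{equation}
In the dataset average of the replicated partition function, the lesser prior is
thus multiplied by $\E\prod_j\ell_H(r_j)$. With $D$ in place of $H$ the product
factorizes over data points, and the Poisson average equals
$e^{-\eta-S_{\rm int}}$, where
\begin{equation}
  S_{\rm int}=-\eta\int\!\dmu\,\Big(\frac{\sigma^2}{s}\Big)^{M/2}
  \exp\Big\{-\frac{W_c}{2\sigma_c^2}\sum_{j=1}^Mr_j^2\Big\}~.
\end{equation}
This is the renormalized interaction of \cite{HJMR}, together with a prefactor
that equals one at $M=0$.

By Theorem~\ref{thm:general}, the logarithms of $\prod_j\ell_H(r_j)$ and
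$\prod_j\ell_D(r_j)$ differ by at most $\Delta Y$, where
$Y=\frac12\sum_j(n+|r_j(X)|^2/\sigma^2)$. Both products lie in $(0,1]$, so they
differ by at most $\min(1,\Delta Y)\le\sqrt{\Delta Y}$. Their averages therefore
differ by at most $(\E\Delta\;\E Y)^{1/2}$. Since
$\E Y=\frac\eta2\sum_j(1+\|r_j\|_2^2/\sigma^2)$, this tends to zero with
$\delta c$.

\section{\label{app:threshold} Arbitrary features near the learnability threshold}

Let $s_*(x)=\sigma^2+K_>(x,x)$. Under the hypothesis of
Theorem~\ref{thm:general}, \eqref{eq:martingale} says that
$\|s-s_*\|_2^2\le m\,c\,\delta c$, whatever the value of $\eta$. The next bound
uses only orthonormality of the features.

\begin{proposition}
Let $\epsilon_0=\eta\,\delta c/\sigma^2\le1$. For any fixed residual
$r\in L^2(\mu)$,
\begin{equation}
  \E\,\Big|\,r(X)^\top H^{-1}r(X)-\sum_i\frac{r(x_i)^2}{s_*(x_i)}\Big|
  \le4\sqrt{\epsilon_0}\,J~,\qquad J=\eta\int\frac{r^2}{s_*}\,\dmu~.
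\end{equation}
\end{proposition}

\begin{proof}
Put $g=r/s_*$ and $w=g(X)$, and let $O$ be the off-diagonal part of $H$. By
\eqref{eq:resolvent} with $P=H$ and $Q=H-O$, the quantity inside the absolute
value is $-w^\top Ow+(Ow)^\top H^{-1}(Ow)$. We have
$\E|w|^2=\eta\|g\|_2^2\le J/\sigma^2$. Expand $|Ow|^2$ and separate the terms
with three distinct data points from those with two:
\begin{equation}
  \E|Ow|^2=\eta^3\|K_>g\|_2^2
  +\eta^2\iint K_>(x,x')^2g(x')^2\,\dmu_x\dmu_{x'}
  \le(\epsilon_0^2+\epsilon_0)\,\sigma^2J~.
\end{equation}
Here we used that the integral operator $K_>$ has norm $\delta c$, and that
$\int K_>(x,x')^2\dmu_x=\sum_{q>\kappa}\lambda_q^2\phi_q(x')^2\le\delta c\,s_*(x')$.
By Cauchy--Schwarz and $H\succeq\sigma^2I$, the left side of the claim is at most
$(\sqrt{2\epsilon_0}+2\epsilon_0)J\le4\sqrt{\epsilon_0}\,J$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Neal} R.~M. Neal, \emph{Bayesian Learning for Neural Networks}
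(Springer, 1996).

\bibitem{NTK} A.~Jacot, F.~Gabriel and C.~Hongler, ``Neural tangent kernel:
Convergence and generalization in neural networks,'' arXiv:1806.07572.

\bibitem{HJMR} J.~N. Howard, R.~Jefferson, A.~Maiti and Z.~Ringel, ``Wilsonian
renormalization of neural network Gaussian processes,'' arXiv:2405.06008.

\bibitem{Review} Z.~Ringel, N.~Rubin, E.~Mor, M.~Helias and I.~Seroussi,
``Applications of statistical field theory in deep learning,'' arXiv:2502.18553.

\bibitem{Coppola} G.~Peraza Coppola, M.~Helias and Z.~Ringel, ``Renormalization
group for deep neural networks: Universality of learning and scaling laws,''
arXiv:2510.25553.

\bibitem{Cohen} O.~Cohen, O.~Malka and Z.~Ringel, ``Learning curves for deep
neural networks: A field theory perspective,'' arXiv:1906.05301.

\bibitem{Canatar} A.~Canatar, B.~Bordelon and C.~Pehlevan, ``Spectral bias and
task-model alignment explain generalization in kernel regression and infinitely
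wide neural networks,'' Nat. Commun. \textbf{12}, 2914 (2021).

\bibitem{ElKaroui} N.~El Karoui, ``The spectrum of kernel random matrices,''
Ann. Statist. \textbf{38}, 1 (2010).

\bibitem{Tsigler} A.~Tsigler and P.~L. Bartlett, ``Benign overfitting in ridge
regression,'' arXiv:2009.14286.

\bibitem{MMM} S.~Mei, T.~Misiakiewicz and A.~Montanari, ``Generalization error of
random features and kernel methods: hypercontractivity and kernel matrix
concentration,'' arXiv:2101.10588.

\bibitem{Jacot} A.~Jacot, B.~\c{S}im\c{s}ek, F.~Spadaro, C.~Hongler and
F.~Gabriel, ``Kernel alignment risk estimator: Risk prediction from training
data,'' arXiv:2006.09796.

\bibitem{Cheng} C.~Cheng and A.~Montanari, ``Dimension free ridge regression,''
arXiv:2210.08571.

\bibitem{Saeed} T.~Misiakiewicz and B.~Saeed, ``A non-asymptotic theory of kernel
ridge regression: deterministic equivalents, test error, and GCV estimator,''
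arXiv:2403.08938.

\bibitem{BSS} J.~Batson, D.~A. Spielman and N.~Srivastava, ``Twice-Ramanujan
sparsifiers,'' SIAM J. Comput. \textbf{41}, 1704 (2012).

\bibitem{SV} N.~Srivastava and R.~Vershynin, ``Covariance estimation for
distributions with $2+\varepsilon$ moments,'' Ann. Probab. \textbf{41}, 3081
(2013).

\bibitem{Simon} J.~B. Simon, M.~Dickens, D.~Karkada and M.~R. DeWeese, ``The
eigenlearning framework: A conservation law perspective on kernel regression and
wide neural networks,'' arXiv:2110.03922.

\bibitem{Mourtada} J.~Mourtada and L.~Rosasco, ``An elementary analysis of ridge
regression with random design,'' arXiv:2203.08564.

\bibitem{RW} C.~E. Rasmussen and C.~K.~I. Williams, \emph{Gaussian Processes for
Machine Learning} (MIT Press, 2006), ch.~2.

\end{thebibliography}

\end{document}
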